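# Adaptive One-bit Compressive Sensing: Optimal Budgets and the Price of an Unknown Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive one-bit compressive sensing, a learner inspects $N$ Gaussian vectors and pays for the noisy signs of only $m$ of them. Zhang, Yi and Jin (2014) showed that this saves measurements when the noise model is known. We determine how much can be saved under each noise distribution, and how much of the saving survives when the distribution is unknown. The results hold up to logarithmic factors and the cost of a coarse passive initialization. First, for *every* nondecreasing link, one explicit function of $(m,N)$ decides whether recovery is possible. Second, one algorithm, which runs in nearly linear time and is told nothing about the noise, matches every scheme that knows the noise. For $s$-sparse vectors it uses $\kappa^2m$ signs and $\kappa N$ vectors, where $\kappa\le 1+(m/s^3)^{1/4}$. Third, neither factor can be improved. Knowing the noise is therefore of no value up to $m\approx s^3$, and can be of polynomial value beyond that threshold. The price vanishes at every budget for unimodal noise, and under any noise for approximately sparse vectors in high dimension.

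## 1. Introduction

One-bit compressive sensing recovers the direction of a sparse vector $\mathbf x_*\in\mathbb R^n$ from the signs of linear measurements (Boufounos & Baraniuk, 2008). Noise is described by a link $\theta$ through $\mathrm E[y\mid\mathbf u]=\theta(\mathbf x_*^\top\mathbf u)$ (Plan & Vershynin, 2013).

Zhang, Yi and Jin (2014) gave two algorithms for this model. The passive one needs no knowledge of $\theta$ and reaches error $\epsilon$ from $O(s\log n/\epsilon^2)$ signs. The adaptive one selects which vectors to query and needs $O(s\sqrt n\log n/\epsilon)$ signs, but it must be able to simulate the noise. This leaves two questions. What is adaptivity worth under a given noise model? Can that gain be obtained without knowing the model?

The difficulty is that the informative vectors need not lie near the decision boundary. Under uniform noise they lie at the edges of the noise distribution. In general they can occupy many thin slabs, which the learner must pay to locate. We answer both questions for all nondecreasing links.

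- We characterize the achievable pairs of query budget and pool size, link by link, for exactly and approximately sparse vectors.
- We give an adaptive algorithm, with closed-form updates, that does not use the link. If any scheme that knows the link recovers $s$-sparse vectors from $m$ queries, ours needs $\tilde O(m+(m/s)^{3/2})$ queries after initialization. For unimodal noise it needs $\tilde O(m)$.
- We prove that its overheads in queries and in pool size are both necessary, even with unlimited computation.

## 2. Related Work

For passive noiseless measurements, the optimal sample complexity is $\tilde\Theta(s/\epsilon)$ (Jacques et al., 2013; Matsumoto & Mazumdar, 2024). For uniform recovery of approximately sparse vectors it is $\tilde\Theta(s/\epsilon^3)$. The lower bound is due to Chen, Mazumdar and Yuan (2026), and like them we embed a small ball in the signal class. Matsumoto and Mazumdar (2025) analyze a link-oblivious passive algorithm and show that it is optimal for logistic noise, using lower bounds of Hsu and Mazumdar (2024).

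Adaptive methods mostly query near the current decision boundary (Balcan et al., 2007). They need $\tilde O(s)$ labels under bounded noise (Zhang et al., 2020), and they handle Tsybakov-type conditions with known parameters (Zhang & Li, 2021). Those noise classes are not contained in ours, but their guarantees are worst-case over a class and do not give the optimal cost for each link. Baraniuk et al. (2017) adapt the quantization thresholds, which our learner cannot do. Diakonikolas, Kane and Ma (2025) show that pools are weaker than membership queries. Agnostic active regression with unknown links (Gajjar et al., 2024) concerns prediction loss under Lipschitz links.

Our benchmark, the best procedure that knows the noise, follows Compton and Valiant (2025) and Compton and Schramm (2026). They study passive real-valued observations through the Hellinger modulus of Donoho and Liu (1991). Our update combines the estimator and stage structure of Zhang et al. (2014) with the integration by parts behind average derivative estimation (Stoker, 1986). Localized label correlations also appear in Diakonikolas et al. (2018).

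**Table 1.** Optimal number of queries for known noise, up to logarithms, with pools of polynomial size. Here $d=s$ for exactly sparse vectors and $d\approx\min(n,s/\epsilon^2)$ for approximately sparse vectors. Flip rates are fixed in $(0,1/2)$, and $\nu'$ is an independent copy of $\nu$.

| Noise | Passive | Adaptive |
|---|---|---|
| Random flips | $d/\epsilon$ | $d$ |
| $\mathcal N(0,\sigma^2)$, $\epsilon\le\sigma\le1$ | $d\sigma/\epsilon^2$ | $d\sigma^2/\epsilon^2$ |
| Uniform on $[-1,1]$ | $d/\epsilon^2$ | $d/\epsilon$ |
| Any $\nu\in[-1,1]$, then flips | $d/\mathrm E(2\epsilon-\lvert\nu-\nu'\rvert)_+$ | $d/Q_\nu^2$, where $Q_\nu=\sup_t\Pr(\lvert\nu-t\rvert\le\epsilon)$ |

Our algorithm attains the first three rows without knowing the noise. In the last row it needs $\tilde O(d/Q_\nu^2+1/Q_\nu^3)$ adaptive queries. For exactly sparse vectors, the first row and the passive Gaussian upper bound appear in the works above.

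## 3. Optimal Adaptive One-bit Compressive Sensing

### 3.1. Preliminary

Let $\|\mathbf x_*\|_2=1$ and $\mathbf u_i\sim\mathcal N(0,I_n)$. The labels $y_i\in\{\pm1\}$ are conditionally independent, with
$$\Pr(y_i=1\mid\mathbf u_i)=F(\mathbf x_*^\top\mathbf u_i),\qquad F=(1+\theta)/2 .$$
We assume only that $\theta$ is nondecreasing and not constant. Equivalently, $y=\operatorname{sign}(\mathbf x_*^\top\mathbf u+\nu)$ for an independent noise $\nu\in[-\infty,\infty]$ that is finite with positive probability. Mass at $\pm\infty$ produces bit flips.

We call the noise *unimodal* if $F$ is convex to the left of some point and concave to its right. A jump at that point is allowed. We write $g$ for a standard Gaussian variable, $\phi$ for its density, and $\lambda=\mathrm E[\theta(g)g]>0$.

Fix $4\le s\le n$ and $\epsilon\in(0,1)$. The signal class is either
$$\{\|\mathbf x_*\|_0\le s\}\ \text{ with } d=s,\qquad\text{or}\qquad\{\|\mathbf x_*\|_1\le\sqrt s\}\ \text{ with } d=\min(n,\lceil s/\epsilon^2\rceil).$$

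An *$(m,N)$-scheme* sees a pool of $N$ independent Gaussian vectors and sequentially queries at most $m$ distinct ones. It may be randomized and computationally unbounded. It *recovers* the class if, for each $\mathbf x_*$ in the class, its error is at most $\epsilon$ with probability at least $3/4$.

For $h>0$, define
$$D_h(t)=\Big(\sqrt{F(t+h)}-\sqrt{F(t-h)}\Big)^2+\Big(\sqrt{1-F(t+h)}-\sqrt{1-F(t-h)}\Big)^2 .$$
The quantity that governs recovery is
$$\mathcal I(m,N)=\sup\big\{N\,\mathrm E[q(g)D_\epsilon(g)]\ :\ q:\mathbb R\to[0,1],\ N\,\mathrm E[q(g)]\le m\big\}.\tag{1}$$
It is the Hellinger information collected by spending $m$ queries on the best parts of the link. Note that $\mathcal I(am,aN)=a\,\mathcal I(m,N)$.

Throughout, $c$, $C$ and the constants hidden by $\lesssim$ are positive and absolute.

### 3.2. A Lower Bound for Every Noise Model

**Theorem 1.** *Let $\epsilon\le c/\log(2N)$. Suppose that an $(m,N)$-scheme, which may depend on $\theta$, recovers the class, even with success probability only $3/5$. Then*
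$$\mathcal I(m,N)\ge \frac{c\,d}{\log(2N)} .$$

### 3.3. An Adaptive Algorithm for Unknown Noise

The algorithm receives a query budget $M$, a pool size $P$, and $d,\epsilon,\delta$, where $\delta\in(0,1/2)$. For a large absolute constant $C_0$, put
$$L=C_0\log\frac{nMP}{\epsilon\delta},\qquad T=\sqrt{2L},\qquad M_0=\lfloor M/L^6\rfloor,\qquad P_0=\lfloor P/L^6\rfloor .$$
Each subroutine call gets $P_0$ fresh vectors and $M_0$ queries, and is abandoned if it runs out. Let $\Pi(\mathbf v)$ keep the $\min(n,10^4d)$ entries of $\mathbf v$ that are largest in magnitude, and then normalize.

A stage starts from a unit vector $\mathbf w$ with $\|\mathbf w-\mathbf x_*\|_2\le r$. Write $t=\mathbf w^\top\mathbf u$, $Y=(1+y)/2$ and $f(t)=\mathrm E[Y\mid t]$. The stage tries several widths $h$ and heights $Q$. For the cells $I_j=[jh,(j+1)h)$ contained in $[-2T,2T]$, let
$$\phi_j=\inf_{I_j}\phi,\qquad p_j=h\phi_j,\qquad \psi_j=\Big(\frac1h\int_{I_j}f\Big)^{1/2}.$$
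The sequence $\psi_j$ is nondecreasing. The aim is to query where it rises by about $Q$.

**The update.** A *proposal* is a nonempty set $J$ of indices with weights $b_j\ge Q$. Define
$$\Lambda(t)=\sum_{j\in J}\frac{\phi_j}{b_j}\,(h-|t-jh|)_+,\qquad \mathcal R=\bigcup_{j\in J}(I_{j-1}\cup I_j),\qquad p=\Pr(g\in\mathcal R).$$
UPDATE takes $P'=\min(P_0,\lfloor M_0/2p\rfloor)$ vectors, queries those with $t_i\in\mathcal R$, and computes
$$A=-\sum_iY_i\frac{\Lambda'(t_i)}{\phi(t_i)},\qquad \mathbf Z=\sum_iY_i\frac{\Lambda(t_i)}{\phi(t_i)}(\mathbf u_i-t_i\mathbf w),\qquad \mathbf w^+=\Pi(A\mathbf w+\mathbf Z).$$
It *accepts* if
$$A\ge L\tau\sqrt d\,\frac hr,\qquad\text{where }\ \tau=L^2\big(\sqrt{P'p}+1/Q\big).\tag{2}$$
No skipped label has to be simulated, because the mean of the update points along $\mathbf x_*$ for every link.

**Lemma 1.** *If $\rho=\mathbf w^\top\mathbf x_*>0$, then*
$$\mathrm EA=P'\sum_{j\in J}p_j\frac{\psi_j^2-\psi_{j-1}^2}{b_j},\qquad \mathrm E[A\mathbf w+\mathbf Z]=\frac{\mathrm EA}{\rho}\,\mathbf x_* .$$

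**The searches.** Let $B=\lceil L^2/Q^2\rceil$. Call cell $j$ *available* if $P_0p_j\ge2B$. The available cells are consecutive.

To *probe* an available cell, retain each vector with $t\in I_j$ with probability $\phi_j/\phi(t)$, and query the first $B$ retained vectors. Let $\hat\psi_j$ be the square root of their average $Y$. Within a call, each cell is probed at most once. Both searches below use the weights $b_j=\hat\psi_j+Q$.

BISECT starts from the range $[j_0,j_1]$ of all available cells. It discards a range if $\hat\psi_{j_1}-\hat\psi_{j_0}<Q/2$. Otherwise, it adds $j_1$ to $J$ when $j_1=j_0+1$, and recurses on two halves sharing their midpoint when $j_1>j_0+1$.

The second search is designed for unimodal noise and uses the following lemma.

**Lemma 2.** *Let $a_1,\dots,a_k\ge0$ be nondecreasing and then nonincreasing. Suppose that sums of consecutive entries can be estimated within a known error $\eta$. Then $O(\log 2k)$ estimates suffice to find $j$ with $a_j\ge\max_ia_i-6\eta$.*

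PEAK$(\ell,\beta)$ considers the indices $j_0<j\le j_1$ for which $jh\in[\ell/T,(\ell+1)/T)$. It stops unless cells $j_0,\dots,j_1$ are available and $\hat\psi_{j_0}\le\beta$. By binary search, it finds $j_2$ such that $\hat\psi_{j_2}\le\beta$ and either $j_2=j_1$ or $\hat\psi_{j_2+1}>\beta$. It then runs the procedure of Lemma 2 on $a_j=\psi_j^2-\psi_{j-1}^2$ for $j_0<j\le j_2$. Sums are estimated by differences of $\hat\psi^2$, and $\eta=Q\beta/50$. The index found is proposed as a singleton.

> **Algorithm 1.** Adaptive one-bit compressive sensing without a noise model
>
> 1. Query $\lfloor\min(M,P)/2\rfloor$ vectors. Set $\mathbf w=\Pi(\sum_iy_i\mathbf u_i)$ and $r=L^{-2}$.
> 2. **While** $r>\epsilon$:
>    - For both orientations $(\mathbf u,y)$ and $(-\mathbf u,-y)$ of the data, and all powers of two $h\in[r,4/L]$ and $Q\in[1/M,1]$:
>      - Run BISECT.
>      - Run PEAK$(\ell,\beta)$ for all integers $|\ell|\le2T^2$ and all powers of two $\beta\in[Q,4]$.
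>      - Run UPDATE on each resulting proposal.
>    - Replace $\mathbf w$ by an accepted $\mathbf w^+$, if there is one. Halve $r$.
> 3. **Output** $\mathbf w$.

There are $O(L^5)$ calls, so both budgets are respected. The running time is $\tilde O(nP)$.

**Theorem 2.** *Suppose $\mathcal I(m,N)\ge d$, and let*
$$\kappa^2=1+\frac1d\min\Big(\sqrt{\frac md},\ \frac1\epsilon\Big).\tag{3}$$

*(a) Algorithm 1 has error at most $\epsilon$ with probability at least $1-\delta$, provided that*
$$M\ge L^{20}\big(\kappa^2m+d/\lambda^2\big),\qquad P\ge L^{20}\big(\kappa N+d/\lambda^2\big).\tag{4}$$

*(b) If the noise is unimodal, the same holds with $\kappa=1$ in (4).*

*(c) For every link, a variant that knows $\theta$ has the same guarantee with $\kappa=1$ in (4).*

Theorems 1 and 2(c) show that $\mathcal I(m,N)\approx d$ is the recovery threshold for known noise. Combining Theorem 1 with parts (a) and (b) gives a statement that does not mention $\mathcal I$.

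**Corollary 1.** *Suppose that some $(m,N)$-scheme that knows $\theta$ recovers the class. Then Algorithm 1 recovers it with*
$$\tilde O(\kappa^2m+d/\lambda^2)\ \text{ queries from a pool of }\ \tilde O(\kappa N+d/\lambda^2)\ \text{ vectors}.$$
*The factor $\kappa$ can be dropped if $m\le d^3$, if the noise is unimodal, or if the class is approximately sparse and $n\ge1/\epsilon$.*

Indeed, if $\epsilon<L^{-2}$, Theorem 1 gives $\mathcal I(Lm,LN)\ge d$. If $\epsilon\ge L^{-2}$, step 1 already suffices, as shown in Section 4.2.

**Remark.** Table 1 follows by evaluating (1) at $N=m$ and at $N=m/\epsilon$, and using $\mathcal I\le m\sup D_\epsilon$ for larger pools. In the first three rows, the pair $(\mathrm ED_\epsilon(g),\ \sup D_\epsilon)$ has order $(\epsilon,1)$, $(\epsilon^2/\sigma,\ \epsilon^2/\sigma^2)$ and $(\epsilon^2\log(1/\epsilon),\ \epsilon)$. In the last row, $D_\epsilon(t)\asymp(F(t+\epsilon)-F(t-\epsilon))^2$.

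Thus Gaussian and uniform noise of constant variance have nearly the same passive cost. Adaptivity gains at most logarithmic factors for the first, and a factor of about $1/\epsilon$ for the second.

### 3.4. The Price of an Unknown Noise Model

**Theorem 3.** *Consider exactly $s$-sparse vectors. Let $k\ge s$ be an integer, $m=sk^2$ and $\epsilon\le c/k^3$, so that $\kappa\asymp(m/s^3)^{1/4}$. There are two families of nondecreasing links, all with $\lambda\ge1/5$, with the following properties.*

*(a) For $N=m/\epsilon$, every link in the first family has $\mathcal I(m,N)\ge cs$. Any $(M,P)$-scheme with $\log(2P)\le c/\epsilon$ that recovers the class under all these links has $M\ge c\kappa^2m$.*

*(b) For $N=m/(k\epsilon)$, every link in the second family has $\mathcal I(m,N)\ge cs$. Any $(M,P)$-scheme that recovers the class under all these links has $P\sqrt{\log(2P)}\ge c\kappa N$, even if $M=P$.*

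**Remark.** By Theorem 2(c), budgets $\tilde O(m)$ and $\tilde O(N)$ suffice for each of these links when it is known. So a very large pool cannot remove the query factor $\kappa^2$, and unlimited queries cannot remove the pool factor $\kappa$. Algorithm 1 attains both factors at once.

The threshold has a simple origin. Using a jump of height $1/k$ in the link takes $sk^2$ queries, while finding it takes $k^3$.

## 4. Analysis

### 4.1. Proof of Theorem 1

Let $T_N=\sqrt{2\log(200N)}$ and $h=64\epsilon T_N$. Let $t_i$ be the first coordinate of $\mathbf u_i$. In the *clipped experiment*, $\Pr(y_i=1\mid\mathbf u_i)=F(\zeta_i)$, where $\zeta_i$ is the point of $[t_i-h,t_i+h]$ nearest to $\mathbf x_*^\top\mathbf u_i$.

**Lemma 3.** *Let $\epsilon\le1/64$. The signal class has a finite subset $V$ with the following property. Draw $\mathbf x_*$ uniformly from $V$, and let the link be fixed or drawn independently. Suppose that a scheme with pool size $N$ succeeds with probability at least $3/5$ for every signal and every such link. Then, in the clipped experiment, the mutual information between $\mathbf x_*$ and the observations is at least $\max(1,cd)$.*

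Condition on the pool, the scheme's randomness and the previous answers. Suppose that the next query has first coordinate $t$. For every signal, its answer is Bernoulli with parameter in $[a,b]=[F(t-h),F(t+h)]$.

The information in this answer is at most the largest $\chi^2$-divergence of such a law from $\mathrm{Ber}((a+b)/2)$. This is zero if $a=b$, and otherwise is at most
$$\frac{(b-a)^2}{2(a+b)}+\frac{(b-a)^2}{2(2-a-b)}\le D_h(t).$$
Let $\pi$ be the expected counting measure of the queried $t_i$. It has mass at most $m$ and density at most $N\phi$. The chain rule and Lemma 3 give
$$\max(1,cd)\le\int D_h\,d\pi .$$

Since $D_h\le2$, the region $|t|>T_N$ contributes at most $1/100$. Let $K=\lceil64T_N\rceil$, and split $[t-K\epsilon,t+K\epsilon]$ into $K$ intervals of length $2\epsilon$ with centers $t+a_l$. Monotonicity and Cauchy–Schwarz give
$$D_h(t)\le K\sum_{l=1}^KD_\epsilon(t+a_l).$$
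For $|t|\le T_N$, the assumption on $\epsilon$ implies $\phi(t)\le2\phi(t+a_l)$. Hence the restriction of $\pi$ to $[-T_N,T_N]$, shifted by $a_l$ and halved, is feasible in (1). It follows that $\max(1,cd)\le1/100+2K^2\,\mathcal I(m,N)$. ∎

### 4.2. Proof of Theorem 2

The hidden constants do not depend on $C_0$, so any spare positive power of $L$ absorbs them. "With high probability" means with failure probability $O(nPe^{-L})$, conditionally on earlier calls. Over $O(L^5)$ calls, these failure probabilities sum to at most $\delta$.

Write $\Psi=\sqrt F$ and $\Delta(t)=\Psi(t+\epsilon)-\Psi(t-\epsilon)$. We need three lemmas.

**Lemma 4.** *For all vectors $\boldsymbol\xi,\boldsymbol\xi'$,*
$$\|\Pi(\mathbf x_*+\boldsymbol\xi+\boldsymbol\xi')-\mathbf x_*\|_2\le0.06\,\epsilon+4\|\boldsymbol\xi\|_2+600\sqrt d\,\|\boldsymbol\xi'\|_\infty .$$

The next two lemmas assume $\|\mathbf w-\mathbf x_*\|_2\le r$, $\epsilon\le r\le L^{-2}$ and $r\le h\le4/L$. In this range, $\phi$ varies by a factor of at most two over any ten consecutive cells. Call $j$ *steep* if $\psi_j-\psi_{j-1}\ge Q/32$. For a proposal, set
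$$W=\sum_{j\in J,\ j\text{ steep}}p_j(\psi_j-\psi_{j-1}).$$

**Lemma 5.** *Suppose that*
$$\max(\psi_j,Q)\le b_j\le3(\psi_j+Q)\quad\text{for all }j\in J.\tag{5}$$
*Then, with high probability, acceptance implies $\|\mathbf w^+-\mathbf x_*\|_2\le r/2$, and UPDATE accepts whenever*
$$Qp\lesssim W\qquad\text{and}\qquad\min(P_0WQ,\ M_0Q^2)\ge L^7d\,(h/r)^2.\tag{6}$$

**Lemma 6.** *Let $h\ge3rT$. Every cell $i$ satisfies*
$$\Psi((i-1)h+\epsilon)-e^{-L/2}\le\psi_i\le\Psi((i+2)h-\epsilon)+e^{-L/2}.\tag{7}$$
*Suppose that $I_j$ meets $[-T,T]$ and that*
$$\Gamma_j:=\max\Big(\sup_{I_j}\Delta,\ \frac1{2\epsilon}\int_{I_j}\Delta\Big)\ge\frac1M .$$
*Then some $i(j)\in\{j-1,\dots,j+2\}$ has $\psi_{i(j)}-\psi_{i(j)-1}\ge\Gamma_j/8$.*

**Initialization.** Lemma 3 of Zhang et al. (2014) states that $m_1$ passive measurements satisfy
$$\Big\|\frac1{m_1}\sum_iy_i\mathbf u_i-\lambda\mathbf x_*\Big\|_\infty\le C\sqrt{\frac{z+\log n}{m_1}}$$
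with probability at least $1-e^{1-z}$. Take $z=L$. Since $\Pi$ is invariant under positive scaling, Lemma 4 and (4) bound the initial error by $0.06\epsilon+L^{-9}\le\max(\epsilon,L^{-2})$. This settles the case $\epsilon\ge L^{-2}$. Otherwise, it starts an induction over the stages.

**Accepted updates are correct.** In a probe, retained vectors are uniform on their cell, so their values $Y$ are $\mathrm{Ber}(\psi_j^2)$. By the Chernoff bound, every available cell retains at least $B$ vectors with high probability. Bernstein's inequality gives $|\hat\psi_j^2-\psi_j^2|\lesssim\psi_j\sqrt{L/B}+L/B$, and hence
$$|\hat\psi_j-\psi_j|\le C\sqrt{L/B}\le Q/500.\tag{8}$$
Drawing all labels in advance, we may assume (8) for all available cells at once, so the order of probing is irrelevant.

Every proposal therefore satisfies (5). By Lemma 5, it remains to show that each stage produces one proposal satisfying (6). We use $M_0\ge L^{13}\kappa^2m$ and $P_0\ge L^{13}\kappa N$.

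**An informative level set.** Reversing the orientation keeps $\mathbf x_*$ and replaces $F(t)$ by $1-F(-t)$. This preserves unimodality and exchanges the two terms of $D_\epsilon$, up to reflection. So we may assume that $N\,\mathrm E[q\Delta^2]\ge d/3$ for some $q$ feasible in (1).

The regions $|t|>T$ and $\Delta^2\le d/(24m)$ each contribute at most $d/24$. Split the rest into $O(L)$ dyadic ranges of $\Delta$. We obtain a power of two $Q_0$ and a set $\mathcal E\subseteq[-T,T]$ such that
$$\Delta\ge Q_0\text{ on }\mathcal E,\qquad mQ_0^2\gtrsim d,\qquad NQ_0^2\Pr(g\in\mathcal E)\gtrsim d/L.\tag{9}$$

**Part (a).** Monotonicity gives $\int\Delta\le2\epsilon$. Hence the length of $\mathcal E$ satisfies
$$|\mathcal E|\le\min(2\epsilon/Q_0,\,2T)\lesssim T\kappa^2d\,\epsilon.\tag{10}$$
Take $Q=Q_0/8$, which exceeds $1/M$ by (9). Let $h$ be the smallest power of two that is at least $\max(3rT,\kappa\epsilon)$. Since $\kappa\epsilon\le\sqrt{2\epsilon}$, we have $h\le4/L$. Also $h/r\lesssim T\kappa$.

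By (8), each range that BISECT keeps has true increment at least $Q/4$. At most $4/Q$ ranges are therefore kept at each of the $O(L)$ depths. The number of probed cells is at most
$$C\min(L/Q,\ T/h)\lesssim L\kappa^2d .$$
Each probe costs $B\lesssim L^2m/d$ queries, so the call stays within $M_0$. Every returned index is steep, which gives $Qp\lesssim W$. Moreover, $J$ contains every $i$ such that cells $i-1$ and $i$ are available and $\psi_i-\psi_{i-1}\ge Q$.

Remove from $\mathcal E$ each cell within two positions of an unavailable cell, and call the remainder $\mathcal E'$. On the removed part, $\phi\lesssim B/(P_0h)$. By (10), the removal decreases $NQ_0^2\Pr(g\in\mathcal E)$ by at most
$$C\,\frac{NL^2|\mathcal E|}{P_0h}\lesssim L^{5/2}\,\frac{\kappa N}{P_0}\,d\le L^{-10}d .$$
Thus $\mathcal E'$ still satisfies (9).

If $I_j$ meets $\mathcal E'$, then $\Gamma_j\ge8Q$, so $i(j)\in J$ by Lemma 6. Each index equals $i(j)$ for at most four values of $j$. Therefore
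$$W\gtrsim\sum_jh\phi_j\,\frac{Q\,|\mathcal E'\cap I_j|}{\epsilon}\gtrsim\frac h\epsilon\,Q\Pr(g\in\mathcal E').\tag{11}$$
Using (9), $r\ge\epsilon$ and $h/r\lesssim T\kappa$, we obtain
$$P_0WQ\gtrsim L^{12}\kappa d\,\frac hr\gtrsim L^{11}d\Big(\frac hr\Big)^2,\qquad M_0Q^2\gtrsim L^{13}\kappa^2d\gtrsim L^{12}d\Big(\frac hr\Big)^2.\tag{12}$$
This proves (6).

**Part (b).** We use the theorem of Ibragimov (1956): the convolution of a unimodal distribution with a log-concave density is unimodal. It has two consequences here.

- The function $G(t)=F(t+\epsilon)-F(t-\epsilon)$ agrees with a unimodal function outside a null set. We delete that null set from $\mathcal E$.
- The sequence $\psi_j^2-\psi_{j-1}^2=h^{-1}\int(h-|t-jh|)_+\,df(t)$ is unimodal. Indeed, $df$ is a dilation of a Gaussian smoothing of $dF$, and the triangular kernel is log-concave.

Cut $[-T,T]$ into intervals of length at most $1/L$. Cut again wherever $\Psi(t+\epsilon)$ crosses a power of two that is at least $Q_0$. This gives $O(L^{3/2})$ pieces. Choose the piece containing the most Gaussian mass of $\mathcal E$, and let $K$ be the convex hull of that part of $\mathcal E$. Then
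$$NQ_0^2\Pr(g\in K)\gtrsim d/L^{5/2}.$$
On $K$ we have $\Psi(t+\epsilon)\in[\gamma,2\gamma)$ for some $\gamma$, so $\gamma\Delta\le G\le4\gamma\Delta$. Unimodality of $G$ gives $\Delta\ge Q_0/4$ almost everywhere on $K$.

Let $\omega=\max(1,|K|/\epsilon)$. Let $h$ be the smallest power of two that is at least $\max(3rT,|K|)$. Then $h\le4/L$ and $h/r\lesssim T\omega$. Some cell $I_j$ contains at least half of $K$, so $\Gamma_j\ge\omega Q_0/16$. By Lemma 6, there are a nearby index $i$ and a power of two $Q\gtrsim\omega Q_0$ with $\psi_i-\psi_{i-1}\ge Q$.

Choose $\ell$ with $ih\in[\ell/T,(\ell+1)/T)$. Every cell $j$ considered by PEAK$(\ell,\cdot)$ has $p_j\asymp p_i\gtrsim\Pr(g\in K)$. Hence
$$\min(P_0p_jQ^2,\ M_0Q^2)\gtrsim L^{10}\omega^2d\gtrsim L^9d\,(h/r)^2.\tag{13}$$
In particular, all these cells are available.

Take the power of two $\beta\in[2\psi_i,4\psi_i)$. By (8), the binary search returns $j_2\ge i$, and $\psi_j\le2\beta$ for $j\le j_2$. Differences of $\hat\psi^2$ in this range are then accurate to $\eta=Q\beta/50$.

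Since $\psi_i^2-\psi_{i-1}^2\ge Q\beta/4$, Lemma 2 returns an index $j$ with $\psi_j^2-\psi_{j-1}^2\ge Q\beta/8$. Dividing by $\psi_j+\psi_{j-1}\le4\beta$ shows that $j$ is steep. The call uses $O(LB)\le M_0$ queries. By (13), the singleton $\{j\}$ satisfies (6).

**Part (c).** Now $\mathcal E$ and $Q_0$ are known. Take $Q=Q_0/8$, and let $h$ be the smallest power of two that is at least $3rT$. Call cell $j$ *stable* if
$$\Psi((j+2)h)+Q\le2\big(\Psi((j-1)h)+Q\big).$$
The function $\log_2(\Psi+Q)$ has total variation $O(L)$, so only $O(L)$ cells are unstable.

For stable cells, put $b_j=\Psi((j+2)h)+Q$. Probe the unstable cells that are available, at a cost of $O(LB)\le M_0$ queries, and put $b_j=\hat\psi_j+Q$. Both choices satisfy (5), by (7) and (8).

Remove from $\mathcal E$ the cells within two positions of a cell that is both unstable and unavailable. There are $O(L)$ such cells, each of probability $O(B/P_0)$. This decreases $NQ_0^2\Pr(g\in\mathcal E)$ by $O(L^3N/P_0)$, so the remainder $\mathcal E'$ satisfies (9).

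Let $J$ be the union of the groups $\{j-1,\dots,j+2\}$ over all cells $I_j$ meeting $\mathcal E'$. Each group contains the steep index $i(j)$, so $Qp\lesssim W$. Inequalities (11) and (12) now hold with $\kappa=1$, which proves (6). ∎

### 4.3. Proof of Theorem 3

In both families, $d\theta$ has mass one on $[0,1]$. Hence $\lambda=\int\phi\,d\theta\ge\phi(1)>1/5$.

**Part (a).** Let $F_0$ equal $1/4$ on $(-\infty,0]$, equal $3/4$ on $[1,\infty)$, and be linear in between. For $1\le j\le k$, let $F_j$ equal $F_0(j/k)$ on $S_j=[(j-1)/k,\,j/k)$, and equal $F_0$ elsewhere.

Each $F_j$ has a jump of height $1/(2k)$. Hence $\mathcal I(m,N)\gtrsim\min(m,N\epsilon)/k^2=s$.

Suppose that a scheme recovers the class under $F_1,\dots,F_k$. Fix $\mathbf x_*$ and run the scheme under $F_0$. For some $j$, the expected number of queries with $\mathbf x_*^\top\mathbf u\in S_j$ is at most $M/k$. Only these queries distinguish $F_0$ from $F_j$, and each contributes $O(k^{-2})$ to the Kullback–Leibler divergence. The two transcripts therefore have divergence $O(M/k^3)$.

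If $M/k^3$ is below a small constant, Pinsker's inequality shows that the scheme succeeds under $F_0$ with probability at least $3/5$, for every $\mathbf x_*$. But $D_\epsilon\lesssim\epsilon^2$ for $F_0$. Theorem 1 then gives
$$M\epsilon^2\gtrsim s/\log(2P)\gtrsim s\epsilon,$$
so $M\gtrsim1/\epsilon\ge k^3$. In either case, $M\gtrsim k^3\asymp\kappa^2m$.

**Part (b).** The family consists of the staircases
$$F(t)=\frac14+\frac1{2k}\sum_{j=0}^{k-1}\mathbf 1\{t\ge z_j\},\qquad z_j\in\Big[\frac jk,\ \frac jk+\frac1{4k}\Big].$$
The jumps are more than $2\epsilon$ apart, so $\mathcal I(m,N)\gtrsim\min(m,Nk\epsilon)/k^2=s$.

We may assume $P\le\kappa N$, and hence $P\le\epsilon^{-2}$. Use the clipped experiment with pool size $P$, so that $h=64\epsilon T_P\lesssim\sqrt\epsilon$. Put $\eta=C_1h\sqrt{k/s}$ for a large constant $C_1$. If the constant in $\epsilon\le c/k^3$ is small enough, then $h\le\eta\le1/(4k)$. Draw the $z_j$ independently and uniformly from $[j/k,\,j/k+\eta]$, and reveal all $P$ labels.

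Condition on the pool and on $\mathbf x_*=\mathbf x$. The intervals $[j/k-\eta,\ j/k+2\eta]$ are disjoint. Labels whose $t_i$ lie outside them have a law that depends on neither $\mathbf x$ nor the $z_j$. The groups of labels in different intervals are independent.

Consider group $j$, of size $n_j$. Use as reference law independent variables $Y_i\sim\mathrm{Ber}(a)$ with $a=1/4+j/(2k)$. Let $X_i$ be the standardized $Y_i$, and let $\alpha=1/(2k\sqrt{a(1-a)})$. Then $|X_i|\le\sqrt3$ and $|\alpha X_i|\le2/k\le1/2$. The likelihood ratio of the group is
$$R_{\mathbf x}=\mathrm E_{z_j}\prod_i\big(1+\alpha X_i\mathbf 1\{\zeta_i\ge z_j\}\big)=\sum_S\alpha^{|S|}\Pr\Big(z_j\le\min_{i\in S}\zeta_i\Big)\prod_{i\in S}X_i .$$
Define $R_0$ in the same way, with $t_i$ in place of $\zeta_i$. The distribution function of $z_j$ is $1/\eta$-Lipschitz, and $|\zeta_i-t_i|\le h$. So the coefficient of $R_{\mathbf x}-R_0$ indexed by $S$ is at most $\alpha^{|S|}h/\eta$ in magnitude.

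We now use the argument of Bonami's lemma (see O'Donnell, 2014). Direct expansion gives $\mathrm E(b+b'X_i)^4\le(b^2+4b'^2)^2$ for real $b,b'$. By Minkowski's inequality,
$$\|U+X_iU'\|_4^2\le\|U\|_4^2+4\|U'\|_4^2$$
whenever $(U,U')$ is independent of $X_i$. Induction over the variables yields
$$\|R_{\mathbf x}-R_0\|_4^2\le(h/\eta)^2(1+4\alpha^2)^{n_j}.$$
Also, $(1+v)^{-2}\le1-2v+Cv^2$ for $|v|\le1/2$. With Jensen's inequality, this gives $\mathrm ER_0^{-2}\le(1+C\alpha^2)^{n_j}$. By Cauchy–Schwarz, the $\chi^2$-divergence between the two laws of the group satisfies
$$\mathrm E\,\frac{(R_{\mathbf x}-R_0)^2}{R_0}\le(h/\eta)^2e^{Cn_j/k^2}.$$

Kullback–Leibler divergence is at most $\chi^2$-divergence and adds over the groups. Each $n_j$ is binomial with mean $O(P\eta)$. Averaging over the pool and applying Lemma 3, we get
$$cs\le k(h/\eta)^2e^{CP\eta/k^2}=\frac{s}{C_1^2}\,e^{CP\eta/k^2}.$$
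For large $C_1$ this forces $P\eta\gtrsim k^2$. Equivalently, $P\,T_P\gtrsim\sqrt s\,k^{3/2}/\epsilon\asymp\kappa N$. ∎

### 4.4. Proof of Lemma 1

We have $\mathrm EA=-P'\int\Lambda'f$. The $j$-th triangle has slope $1$ on $I_{j-1}$ and slope $-1$ on $I_j$, which gives the first formula.

Let $\mathbf z=\mathbf u-t\mathbf w$, which is independent of $t$. Then $\mathbf x_*^\top\mathbf u=\rho t+(\mathbf x_*-\rho\mathbf w)^\top\mathbf z$. Suppose first that $F$ is smooth with bounded derivative, and put $\gamma=\mathrm E[F'(\mathbf x_*^\top\mathbf u)\Lambda(t)/\phi(t)]$.

Integration by parts in $t$ gives $\mathrm EA=P'\rho\gamma$. Gaussian integration by parts in $\mathbf z$ gives $\mathrm E\mathbf Z=P'\gamma(\mathbf x_*-\rho\mathbf w)$. The second formula follows. Both of its sides are continuous in $F\in L^2(\phi)$, so it extends to every link. ∎

### 4.5. Proof of Lemma 2

Pad the sequence with zeros to a length that is a power of two. Descend through the dyadic partitions, starting from the whole sequence and keeping a list of $O(1)$ blocks at each level.

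Call a listed block *leading* if its estimated sum is within $2\eta$ of the largest estimate in the list. Let $K_-$ and $K_+$ be the leftmost and rightmost leading blocks. Record the last index of $K_-$. The next list consists of the halves of all blocks within two positions of $K_-$ or $K_+$. At the end, return the recorded index with the largest estimated entry, or any original index if that one is padding.

Let $j_*$ be a mode and $K_*$ the block containing it. Suppose that the list contains $K_*$ and its neighbors, as it does initially. Block sums are monotone on each side of $K_*$. So the largest sum $S$ is attained at $K_*$ or at a neighbor, and that block is leading. Every leading block has sum at least $S-4\eta$. There are two cases.

- If $K_*$ is not strictly between $K_-$ and $K_+$, then it is within one position of one of them. The supposition then holds at the next level.
- Otherwise, let $l$ be the block length and $\alpha=(S-4\eta)/l$. By unimodality, the recorded entry and all entries of $K_*$ are at least $\alpha$. Thus $S\ge a_{j_*}+(l-1)\alpha$, which gives $\alpha\ge a_{j_*}-4\eta$.

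If the second case never occurs, the entry recorded at the last level is at least $a_{j_*}-4\eta$. The final selection loses at most another $2\eta$. ∎

### 4.6. Proof of Lemma 3

Put $d'=s-1$ for exactly sparse vectors, and $d'=\min(n-1,\lfloor s/(64\epsilon)^2\rfloor)$ for approximately sparse vectors. In both cases $d'\ge\max(3,cd)$.

By comparing volumes, the ball of radius $32\epsilon$ in $\mathbb R^{d'}$ contains at least $16^{d'}$ points at pairwise distances greater than $2\epsilon$. Let $V$ consist of their images under
$$\mathbf v\mapsto\big(\sqrt{1-\|\mathbf v\|_2^2},\ \mathbf v,\ \mathbf 0\big).$$
These have at most $d'+1$ nonzero entries and $\ell_1$-norm at most $1+32\epsilon\sqrt{d'}$, so they belong to the class.

Every point of $V$ lies within $64\epsilon$ of the first basis vector. Clipping therefore affects the pool with probability at most $N\Pr(|g|>T_N)\le1/200$. So the scheme identifies $\mathbf x_*$ in the clipped experiment with probability at least $1/2$. By Fano's inequality, the mutual information is at least $\frac12\log|V|-\log2\ge(2d'-1)\log2$. ∎

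### 4.7. Proof of Lemma 4

Let $H$ keep the $k=\min(n,10^4d)$ largest entries, and put $\bar{\mathbf x}=H(\mathbf x_*)$. Either $\bar{\mathbf x}=\mathbf x_*$, or $\|\bar{\mathbf x}-\mathbf x_*\|_2\le\|\mathbf x_*\|_1/\sqrt k\le\epsilon/100$.

Let $\mathbf v=\mathbf x_*+\boldsymbol\xi+\boldsymbol\xi'$, and let $S$ be the union of the supports of $H(\mathbf v)$ and $\bar{\mathbf x}$. Since $H(\mathbf v)$ is a best $k$-term approximation of $\mathbf v_S$,
$$\|H(\mathbf v)-\bar{\mathbf x}\|_2\le2\|\mathbf v_S-\bar{\mathbf x}\|_2\le2\big(\epsilon/100+\|\boldsymbol\xi\|_2+\sqrt{2k}\,\|\boldsymbol\xi'\|_\infty\big).$$
Replacing $\bar{\mathbf x}$ by $\mathbf x_*$ adds at most $\epsilon/100$. Normalization at most doubles the error. ∎

### 4.8. Proof of Lemma 5

**Concentration.** The expected number of queries is at most $M_0/2$, so the call finishes with high probability. Let $\chi=\sum_{j\in J}\mathbf 1_{I_{j-1}\cup I_j}/b_j$. At most two terms are nonzero at any point. By (5),
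$$|\Lambda'|/\phi\le2\chi,\qquad \Lambda/\phi\le2h\chi,\qquad \chi\le2/Q,\qquad \mathrm E[Y\chi(t)^2]\lesssim\sum_{j\in J}p_j\psi_j^2/b_j^2\le p .$$
Bernstein's inequality gives $|A-\mathrm EA|\lesssim\sqrt{P'pL}+L/Q$.

Each coordinate of $\mathbf u_i-t_i\mathbf w$ is a centered Gaussian variable of variance at most one. Truncate it at $T$. With high probability this changes no summand of $\mathbf Z$, and it shifts each coordinate of $\mathrm E\mathbf Z$ by $O(Pe^{-L}h/Q)$. Bernstein's inequality then gives the previous bound multiplied by $hT$. So, with high probability,
$$|A-\mathrm EA|\le\tau,\qquad\|\mathbf Z-\mathrm E\mathbf Z\|_\infty\le h\tau .$$

**Correctness.** Suppose that (2) holds. By Lemma 1, $\mathbf w+\mathbf Z/A=\mathbf x_*+\boldsymbol\xi+\boldsymbol\xi'$, where
$$\boldsymbol\xi=\Big(\frac{\mathrm EA}A-1\Big)\Big(\frac{\mathbf x_*}\rho-\mathbf w\Big)+\Big(\frac1\rho-1\Big)\mathbf x_*,\qquad\boldsymbol\xi'=\frac{\mathbf Z-\mathrm E\mathbf Z}A .$$
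Since $\rho\ge1-r^2/2$ and $h\ge r$, we have $\|\boldsymbol\xi\|_2\le2r/L+r^2$ and $\|\boldsymbol\xi'\|_\infty\le r/(L\sqrt d)$. Lemma 4 bounds the new error by $0.06\epsilon+O(r/L)\le r/2$.

**Acceptance.** Suppose that (6) holds, and put $X=P'WQ$. Then
$$X\gtrsim\min(P_0WQ,\ M_0Q^2)\ge L^7d(h/r)^2 .$$
Steep indices have $b_j\lesssim\psi_j$, and all terms of the sum in Lemma 1 are nonnegative. Hence $\mathrm EA\gtrsim P'W=X/Q$. Also $P'p\lesssim X/Q^2$, so $\tau\lesssim L^2\sqrt X/Q$. Therefore $\mathrm EA/\tau\gtrsim L^{3/2}\sqrt d\,h/r$, and $A\ge\mathrm EA-\tau$ satisfies (2). ∎

### 4.9. Proof of Lemma 6

We have $f(t)=\mathrm EF(\rho t+\sqrt{1-\rho^2}\,g)$. If $|t|\le2T$ and $|g|\le T$, the argument of $F$ is within $2rT\le h-\epsilon$ of $t$. Since $\Pr(|g|>T)\le e^{-L}$,
$$F(t-h+\epsilon)-e^{-L}\le f(t)\le F(t+h-\epsilon)+e^{-L}.$$
Averaging over a cell and taking square roots gives (7).

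Let $\Gamma=\Psi((j+1)h+\epsilon)-\Psi(jh-\epsilon)$. Monotonicity gives $\sup_{I_j}\Delta\le\Gamma$, and also
$$\int_{I_j}\Delta=\int_{(j+1)h-\epsilon}^{(j+1)h+\epsilon}\Psi-\int_{jh-\epsilon}^{jh+\epsilon}\Psi\le2\epsilon\Gamma .$$
Thus $\Gamma\ge\Gamma_j$. By (7), $\psi_{j+2}-\psi_{j-2}\ge\Gamma-2e^{-L/2}\ge\Gamma_j/2$. One of the four increments in this range is therefore at least $\Gamma_j/8$. ∎

## 5. Conclusion and Future Work

For every nondecreasing link, the function $\mathcal I(m,N)$ determines what selective sampling can achieve. In the worst case, not knowing the link costs a factor $\kappa^2$ in queries and a factor $\kappa$ in pool size. One efficient algorithm pays no more than this, and pays neither factor under unimodal noise.

The guarantees concern a fixed signal and a Gaussian pool. The logarithmic factors are large, and we have not tried to reduce them. The initialization cost $d/\lambda^2$ is absorbed when $\lambda$ is a constant, but we do not claim that it is optimal for small $\lambda$. Sharp logarithmic factors, non-Gaussian pools and nonmonotone links are left for future work.

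## References

Balcan, M.-F., Broder, A., and Zhang, T. Margin based active learning. *COLT*, 2007.

Baraniuk, R., Foucart, S., Needell, D., Plan, Y., and Wootters, M. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inf. Theory*, 2017.

Boufounos, P. and Baraniuk, R. 1-bit compressive sensing. *CISS*, 2008.

Chen, J., Mazumdar, A., and Yuan, M. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

Compton, S. and Schramm, T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

Compton, S. and Valiant, G. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

Diakonikolas, I., Kane, D., and Ma, M. Active learning of general halfspaces: label queries vs membership queries. arXiv:2501.00508, 2025.

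Diakonikolas, I., Kane, D., and Stewart, A. Learning geometric concepts with nasty noise. *STOC*, 2018.

Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

Gajjar, A., Tai, W. M., Xu, X., Hegde, C., Musco, C., and Li, Y. Agnostic active learning of single index models with linear sample complexity. *COLT*, 2024.

Hsu, D. and Mazumdar, A. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

Ibragimov, I. A. On the composition of unimodal distributions. *Theory Probab. Appl.*, 1956.

Jacques, L., Laska, J., Boufounos, P., and Baraniuk, R. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 2013.

Matsumoto, N. and Mazumdar, A. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *J. ACM*, 2024.

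Matsumoto, N. and Mazumdar, A. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393, 2025.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Plan, Y. and Vershynin, R. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*, 2013.

Stoker, T. Consistent estimation of scaled coefficients. *Econometrica*, 1986.

Zhang, C. and Li, Y. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*, 2021.

Zhang, C., Shen, J., and Awasthi, P. Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*, 2020.

Zhang, L., Yi, J., and Jin, R. Efficient algorithms for robust one-bit compressive sensing. *ICML*, 2014.
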